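# Perturbing ESS Patterns: Short Proofs by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Schachinger construct symmetric games with many evolutionarily stable states (ESSs) by perturbing a payoff matrix $A$ to $A+\varepsilon B$. Their method rests on a first-order test, applied at equilibria on whose face the objective is strictly concave, and on three theorems about changes of $A$ and $B$ that preserve this test. We show that the test vector is a projection along a column space. Their main invariance theorem then follows at once, without its normalization hypotheses and with a converse. We also give self-contained proofs of the test and of the other two theorems. Two auxiliary statements of their paper need additional hypotheses; we give counterexamples and prove corrected versions.

**Keywords** Evolutionary stability · Standard quadratic optimization · Perturbation · Schur complement

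## 1 Introduction

### 1.1 Motivation

For a symmetric $n\times n$ matrix $A$, the ESSs of the game with payoff matrix $A$ are the strict local solutions of

$$\max\{x^\top Ax : x\in\Delta^n\},\qquad \Delta^n=\{x\in\mathbb R^n_+ : e^\top x=1\};\tag{1}$$

see [2] for background. The question of which supports can coexist goes back to Cannings and coworkers [6, 9], and instances with many ESSs were constructed in [4].

Bomze and Schachinger [3] obtain further instances by perturbation. To a suitable equilibrium $p$ they attach a vector $g(A,B)$. If this vector is negative, then $A+\varepsilon B$ has an ESS with the support of $p$ for all small $\varepsilon>0$. Theorems 8, 9 and 11 of [3] reduce the search for $A$ and $B$. None is singled out there as the main theorem, so we prove all three. We regard Theorem 9 as the main one, since it carries the substantial proof. It says that, under a normalization, $g(A,B)$ depends on $A$ only through a column space.

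The proof in [3], the only one known to us, first determines the rank and definiteness of certain submatrices. It then factors two rectangular blocks, diagonalizes the matrix relating the factors, and compares two linear maps on a specially constructed basis. We replace all of these steps by one observation: *$g(A,B)$ is what remains of $Bp$ after its entries on the support of $p$ have been eliminated using the all-ones vector and the corresponding columns of $A$.* The result of such an elimination depends only on the span of the vectors used.

The underlying linear algebra is classical. It appears in the reduced costs of the simplex method and in the description of Schur complements by projections [1, 7, 8]. Sensitivity analysis of quadratic programs goes back at least to [5]. From [3] we keep the test vector, the continuation of $p$ by a bordered linear system, and the averaging argument of Sect. 2.3. Our contribution is to identify $g$ as a projection and to use this throughout. No result of [3] is assumed.

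### 1.2 Notation and Preliminaries

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices and $N=\{1,\dots,n\}$. The all-ones and zero vectors are $e$ and $o$, and the $e_i$ are the unit vectors. Inequalities between vectors are entrywise, and they hold vacuously for empty vectors.

A point $p\in\Delta^n$ with value $v=p^\top Ap$ has *support* $I(p)=\{i:p_i>0\}$ and *extended support* $J_A(p)=\{i:[Ap]_i=v\}$. It is a *Nash equilibrium state* (NES) if $Ap\le ve$. In that case $I(p)\subseteq J_A(p)$, and $p$ is *quasistrict* if these sets coincide. Every ESS is an NES. The supports of the quasistrict ESSs form the set $\operatorname{qpattern}(A)$.

Let $\mathcal E(A)$ consist of those NESs $p$ for which, with $I=I(p)$,

$$u^\top A_{I\times I}\,u<0\quad\text{whenever } e^\top u=0,\ u\ne o.\tag{2}$$

For $|I|>1$ this is the condition $\mathcal B(A_{I\times I})\succ O$ of [3], written without choosing a basis of $e^\perp$. For $|I|=1$ it is vacuous. For $p\in\mathcal E(A)$, the cone denoted $\mathcal C_A(\{p\})$ in [3] is

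$$\mathcal C_A(p)=\{A'\in\mathcal S^n : p\in\mathcal E(A'),\ J_A(p)\subseteq J_{A'}(p)\}.$$

Given $p\in\mathcal E(A)$, we put $I=I(p)$, $J=J_A(p)$, $K=J\setminus I$ and

$$\bar A=\begin{pmatrix}A_{I\times I}&e\\ e^\top&0\end{pmatrix}.$$

This matrix is invertible by Lemma 1 below. The test vector of [3, Eq. (9)] is

$$g(A,B)=\left[(B_{K\times I}\mid o)-(A_{K\times I}\mid e)\,\bar A^{-1}\begin{pmatrix}B_{I\times I}&o\\ o^\top&0\end{pmatrix}\right]\bar A^{-1}\binom{o}{1}.\tag{3}$$

It is linear in $B$. We write $g_p$ when the point matters. As in [3], for $A'\in\mathcal C_A(p)$ the vector $g(A',B)$ is formed with the index sets $I,J,K$ belonging to $A$.

Lemma 2 uses the standard second-order sufficient condition: *every quasistrict $p\in\mathcal E(A)$ is an ESS.* For completeness, suppose it fails. Then there are unit vectors $d_m\to d$ and numbers $t_m\downarrow0$ with $p+t_md_m\in\Delta^n$ and $2d_m^\top Ap+t_md_m^\top Ad_m\ge0$. Since $d_m^\top Ap\le0$ and $e^\top d=0$, we obtain

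$$d^\top Ad\ge0\quad\text{and}\quad 0=d^\top Ap=\sum_{i\notin I}d_i\,([Ap]_i-v).$$

For $i\notin I$ we have $d_i\ge0$ and $[Ap]_i<v$. Hence $d$ is supported on $I$, contradicting (2).

## 2 Main Results

In Sect. 2.1 we identify $g$ as a projection (Lemma 1) and derive the test (Lemma 2). In Sect. 2.2 we vary $B$ (Theorem 3) and $A$ (Theorem 4). Theorem 4 is the main theorem, and its proof uses only Lemma 1. Sect. 2.3 treats cyclic symmetry (Theorem 6).

### 2.1 First-Order Conditions

**Lemma 1** *Let $A\in\mathcal S^n$, $p\in\mathcal E(A)$ and $I=I(p)$. Let $J$ be any set with $I\subseteq J\subseteq J_A(p)$, and put $K=J\setminus I$ and*

$$U_A=\operatorname{colspace}(A_{J\times I}\mid e)\subseteq\mathbb R^J.$$

*Then $\bar A$ is invertible, and for each $y\in\mathbb R^J$ exactly one vector in $y+U_A$ vanishes on $I$. If $R_Ay$ denotes the $K$-part of that vector, then*

$$g(A,B)=R_A(Bp)_J\quad\text{for all }B\in\mathcal S^n.\tag{4}$$

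*Proof* Since $A_{J\times I}\,p_I=ve$ and $e^\top p_I=1$, every $w\in U_A$ can be written as $w=A_{J\times I}\,u+te$ with $e^\top u=0$. If $w_I=o$, then $u^\top A_{I\times I}\,u=u^\top w_I=0$, so $u=o$ by (2), and then $t=0$. This proves both uniqueness and $\ker\bar A=\{o\}$. For existence, note that

$$y-(A_{J\times I}\mid e)\,\bar A^{-1}\binom{y_I}{0}$$

vanishes on $I$. For $y=(Bp)_J$ its $K$-part equals (3), because $\bar A^{-1}\binom o1=\binom{p_I}{-v}$. □

Thus $R_A$ is the projection onto $\mathbb R^K$ along $U_A$. In particular, $\ker R_A=U_A$ and $\dim U_A=|I|$.

The next lemma contains [3, Lemma 2]. An exact identity takes the place of the series expansion used there.

**Lemma 2** *Let $p\in\mathcal E(A)$, $I=I(p)$ and $J=J_A(p)$. For $D\in\mathcal S^n$ near $O$ there is a point $x=x(D)\in\Delta^n$ with support $I$, continuous in $D$ and with $x(O)=p$, such that*

$$I\in\operatorname{qpattern}(A+D)\iff R_A(Dx)_J<o.\tag{5}$$

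*Moreover, for fixed $B\in\mathcal S^n$ and all sufficiently small $\varepsilon>0$:*

*(a) if $g(A,B)<o$, then $I\in\operatorname{qpattern}(A+\varepsilon B)$;*

*(b) if $g(A,B)$ has a positive entry, then $A+\varepsilon B$ has no NES with support $I$.*

*Proof* As $\bar A$ is invertible, for small $D$ the system

$$[(A+D)x]_I=\nu e,\qquad e^\top x=1,\qquad x_{N\setminus I}=o$$

has a unique solution $(x,\nu)$. It is continuous in $D$ and equals $(p,v)$ at $D=O$. Every NES of $A+D$ with support $I$ solves this system, so $x$ is the only candidate, and its value is $\nu$. By continuity, $x_I>o$, condition (2) holds for $A+D$, and $[(A+D)x]_i<\nu$ for $i\notin J$.

The vector $[(A+D)x-\nu e]_J$ vanishes on $I$ and lies in $(Dx)_J+U_A$. Hence Lemma 1 gives

$$[(A+D)x-\nu e]_K=R_A(Dx)_J.$$

So $x$ is an NES exactly when the right-hand side is $\le o$, and a quasistrict ESS exactly when it is $<o$. This proves (5). For $D=\varepsilon B$, the right-hand side divided by $\varepsilon$ tends to $g(A,B)$ by (4), which gives (a) and (b). □

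### 2.2 Perturbation

We first vary $B$. The following statement contains [3, Thm. 8].

**Theorem 3** *Let $p\in\mathcal E(A)$, $B\in\mathcal S^n$, $B'\in\operatorname{span}\mathcal C_A(p)$ and $\lambda\in\mathbb R$. Then $g(A,B+\lambda B')=g(A,B)$.*

*Proof* The vector $(B'p)_J$ is a multiple of $e$, so it lies in $U_A=\ker R_A$. Apply (4). □

Next we vary $A$. The last assertion below is [3, Thm. 9], with the hypotheses $p^\top Ap=p^\top A'p=0$ removed.

**Theorem 4** *Let $p\in\mathcal E(A)$, $I=I(p)$, $J=J_A(p)$ and $A'\in\mathcal C_A(p)$. Then*

$$g(A,B)=g(A',B)\ \text{ for all }B\in\mathcal S^n\iff U_A=U_{A'}.$$

*In particular, $\operatorname{colspace}(A_{J\times I})=\operatorname{colspace}(A'_{J\times I})$ implies $g(A,B)=g(A',B)$ for all $B\in\mathcal S^n$.*

*Proof* Lemma 1 applies to $A$ and $A'$ with the same $p$, $I$ and $J$. If $U_A=U_{A'}$, then $R_A$ and $R_{A'}$ are the same projection, and (4) gives $g(A,B)=g(A',B)$.

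Conversely, every $y\in\mathbb R^n$ equals $Bp$ for the symmetric matrix $B=ye^\top+ey^\top-(y^\top p)ee^\top$. So equality for all $B$ forces $R_A=R_{A'}$, and taking kernels gives $U_A=U_{A'}$. □

The construction in [3, Sect. 2.4] uses this invariance for negative-semidefinite matrices and supports of maximal size, which is the following case.

**Corollary 5** *Let $A=-FF^\top$ with $\Delta^n\cap\ker F^\top\neq\emptyset$, and let $A'=-F\Lambda F^\top$ with $\Lambda$ symmetric positive-definite. Let $p\in\mathcal E(A)$ satisfy $|I(p)|=\operatorname{rank}F+1$. Then $A'\in\mathcal C_A(p)$, and $g(A,B)=g(A',B)$ for all $B\in\mathcal S^n$. If this vector is negative, then $I(p)$ belongs to both $\operatorname{qpattern}(A+\varepsilon B)$ and $\operatorname{qpattern}(A'+\varepsilon B)$ for small $\varepsilon>0$.*

*Proof* For $q\in\Delta^n\cap\ker F^\top$ we have $0=q^\top Ap\le p^\top Ap=-\|F^\top p\|^2$. Hence $Ap=A'p=o$ and $J_A(p)=J_{A'}(p)=N$. The quadratic forms of $A$ and $A'$ are negative on the same vectors, so $A'\in\mathcal C_A(p)$.

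Both $U_A$ and $U_{A'}$ have dimension $\operatorname{rank}F+1$ and lie in $\operatorname{colspace}(F\mid e)$, so both equal that space. Apply Theorem 4 and Lemma 2(a). □

### 2.3 Cyclic Symmetry

Let $P$ be the permutation matrix of the cyclic shift on $N$, and call $A$ *cyclically symmetric* if $P^\top AP=A$. The next statement is [3, Thm. 11]. Its short averaging proof is that of [3], now resting on Lemma 2 above.

**Theorem 6** *Let $A\in\mathcal S^n$ be cyclically symmetric, and let $\mathcal P\subseteq\mathcal E(A)$ be closed under $P$. Suppose that $B\in\mathcal S^n$ satisfies $g_p(A,B)<o$ for all $p\in\mathcal P$ with $I(p)\ne J_A(p)$. Then $C=\sum_{i=1}^n(P^i)^\top BP^i$ is cyclically symmetric and satisfies the same inequalities. Furthermore,*

$$\{I(p):p\in\mathcal P\}\subseteq\operatorname{qpattern}(A+\varepsilon C)\quad\text{for all small }\varepsilon>0.$$

*Proof* Since $P^n$ is the identity, $P^\top CP=C$. Conjugation by $P^i$ relabels the strategies and fixes $A$. Therefore $g_p(A,(P^i)^\top BP^i)$ has the same entries as $g_{P^ip}(A,B)$, which are negative. Summing over $i$ gives $g_p(A,C)<o$ for all $p\in\mathcal P$, vacuously so if $p$ is quasistrict. Apply Lemma 2(a) to each of the finitely many supports. □

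## 3 Limits of the First-Order Test

Nothing above depends on this section. It explains why Corollary 5 is narrower than [3, Cor. 10], and it corrects [3, Lemma 3].

### 3.1 Two Examples

In [3, Cor. 10], the equality $g(A,B)=g(A',B)$ is asserted for positive diagonal $\Lambda$ without any restriction on the support size. The restriction cannot be dropped.

**Example 7** For $\mu>0$ let $A_\mu=-F\operatorname{Diag}(1,\mu)F^\top$, where

$$F=\begin{pmatrix}1&1\\-1&-1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}6&0&1\\0&-6&1\\1&1&0\end{pmatrix},\qquad p=\tfrac12(e_1+e_2).$$

Then $p\in\mathcal E(A_\mu)$ and $J=N$. The space $U_{A_\mu}$ is spanned by $e$ and $(1,-1,\frac1{1+\mu})^\top$. As $Bp=(3,-3,1)^\top$, Lemma 1 gives $g(A_\mu,B)=1-\frac3{1+\mu}$. This equals $-\frac12$ for $\mu=1$ and $\frac14$ for $\mu=3$. By Lemma 2, for small $\varepsilon>0$ the set $\{1,2\}$ supports a quasistrict ESS of $A_1+\varepsilon B$ but no NES of $A_3+\varepsilon B$.

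Even for maximal supports, the outcome can depend on $\Lambda$ when $g$ vanishes. The next example is in the spirit of [3, Example 4].

**Example 8** Let $a=(1,-1,0,0)^\top$, $b=(1,1,-2,-2)^\top$ and $A_\lambda=-\lambda aa^\top-bb^\top$ with $\lambda>0$. Put

$$p=\tfrac13(e_1+e_2+e_3),\qquad B=e_1e_1^\top+(e_2-e_3)e_4^\top+e_4(e_2-e_3)^\top.$$

Then $p\in\mathcal E(A_\lambda)$ and $J=N$. The point $p$ is not an ESS, because strategies 3 and 4 are identical. Here $U_{A_\lambda}=\{y:y_3=y_4\}$, so $R_{A_\lambda}y=y_4-y_3$ and $g(A_\lambda,B)=0$.

For $x=x(\varepsilon B)$, put $\alpha=a^\top x$ and $\beta=b^\top x$. Equality of the payoffs on $I=\{1,2,3\}$ reads

$$-\lambda\alpha-\beta+\varepsilon x_1=\lambda\alpha-\beta=2\beta.$$

Hence $\alpha=\varepsilon x_1/(2\lambda)$ and $\beta=\lambda\alpha/3$, and

$$R_{A_\lambda}(\varepsilon Bx)=\varepsilon(x_2-x_3)=\varepsilon\,\frac{\beta-\alpha}2=\varepsilon^2x_1\,\frac{\lambda-3}{12\lambda}.$$

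By (5), for all small $\varepsilon\neq0$ the set $I$ belongs to $\operatorname{qpattern}(A_1+\varepsilon B)$ but not to $\operatorname{qpattern}(A_4+\varepsilon B)$.

### 3.2 Perturbations in Positive Proportion

Let $\mathcal P\subseteq\mathcal E(A)$, let $V\ne\{O\}$ be a subspace of $\mathcal S^n$, and let $\sigma$ be spherical measure on the unit sphere of $V$ in the Frobenius norm. For $r>0$ define

$$S_r=\left\{\frac D{\|D\|}: D\in V,\ 0<\|D\|\le r,\ I(p)\in\operatorname{qpattern}(A+D)\text{ for all }p\in\mathcal P\right\}.$$

According to [3, Lemma 3], if $\dim V\ge2$, no point of $\mathcal P$ is an ESS, and $\inf_r\sigma(S_r)>0$, then some $B\in V$ has $g_p(A,B)<o$ for all $p\in\mathcal P$.

This fails in Example 8 for $A=A_1$, $\mathcal P=\{p\}$ and $V=\operatorname{span}\{B,ee^\top\}$. Adding a multiple of $ee^\top$ does not change $\operatorname{qpattern}$, so each $S_r$ omits at most two points of the unit circle. Yet $g(A_1,\cdot)$ vanishes on all of $V$. Identically vanishing entries are the only obstruction, as we now show.

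**Proposition 9** *If $\inf_{r>0}\sigma(S_r)>0$, then there is $B\in V$ such that, for all $p\in\mathcal P$, every entry of $g_p(A,\cdot)$ that does not vanish identically on $V$ is negative at $B$.*

*Proof* The compact sets $\operatorname{cl}S_r$ decrease as $r\downarrow0$, so their intersection $Z$ has positive measure. Each $B\in Z$ is a limit of matrices $D_m/\|D_m\|$ with $D_m\to O$ and $I(p)\in\operatorname{qpattern}(A+D_m)$ for all $p\in\mathcal P$. Dividing the inequality in (5) by $\|D_m\|$ and passing to the limit gives $g_p(A,B)\le o$.

The set $\mathcal P$ is finite, since each of its points is determined by its support through $\bar A^{-1}\binom o1$. The entries in question are therefore finitely many nonzero linear functionals on $V$. Their zero sets have $\sigma$-measure zero, so we may choose $B\in Z$ outside all of them. □

**Remark 1** For $V=\mathcal S^n$ no entry vanishes identically, because $B\mapsto(Bp)_J$ and $R_A$ are both surjective. In that case the conclusion of [3, Lemma 3] holds as stated. We have not checked the nonvanishing condition for the spaces of cyclically symmetric matrices in [3, Sect. 2.5]. The ESS counts of the explicit matrices tabulated there do not depend on it.
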